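\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\X{\mathcal{X}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Optimal Discovery among Infinitely Many Items:\\ The Exact Asymptotic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the discovery problem of Bubeck, Ernst and Garivier, a poor choice leaves more items to be found later, so the regret may stay bounded. We determine how far this restoring property goes when the interesting items never run out. For experts with non-intersecting supports and Zipf tails of indices $\alpha_1\ge\dots\ge\alpha_K$, the optimal asymptotic regret is exactly $\sum_{i\ge2}(2-\alpha_i)/(2-2\alpha_i)$. No policy does better outside a meagre set of instances, and a Good-Turing rule with no parameter attains this value on every such instance. We also give a fixed instance on which the value is $3/2$, while the regret of Good-UCB grows like $\sqrt{t\log t}$. Without a tail assumption, no policy has bounded regret.
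\end{abstract}

\section{Introduction}
A searcher wants to collect many distinct elements of a subset $A$ of a countable set $\X$. In each round she selects one of $K\ge2$ experts. Expert $i$ returns a fresh sample from an unknown distribution $P_i$, and she learns whether it lies in $A$. This problem is due to \citet{BEG13}. We ask how many items she must lose, in the long run, to an oracle that knows the distributions.

\subsection{Motivation}
\citet{BEG13} introduced the algorithm Good-UCB and bounded its regret after $t$ rounds by $O(\sqrt{Kt\log t})$. They observed that such a bound overlooks a \emph{restoring property}: the items that a policy has failed to collect remain available to it. They argued that the regret of a sensible policy should therefore be bounded, and should even vanish in the limit.

For finite $A$ this is clear, since everything is eventually found. But their model allows $A$ to be infinite, as it is in their experiment on prime numbers and in the usual power-law models for words and species. The oracle then keeps making discoveries, and the searcher has to track missing masses that keep changing. Can the regret on a fixed instance still be bounded, and what is its smallest possible limit? This is the analogue for discovery of the question that \citet{LR85} answered for bandits.

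To our knowledge, later work does not address it. \citet{LCCM17} extend the waiting-time analysis of Good-UCB to set-valued observations. Discovery resembles a rested rotting bandit, for which \citet{SLCLV19,SMLV20} prove worst-case and gap-dependent regret bounds, all of which grow with $t$. \citet{CHCL18} obtain constant regret for finite uniform populations, but in a repeated game where the collection starts afresh in each episode. \citet{BFT18} propose a Bayesian policy based on power-law priors.

\subsection{Setting and Notation}
Let $A_i=A\cap\supp(P_i)$. Throughout, we make the assumption under which Good-UCB was analyzed:
\begin{enumerate}
\item[(i)] the sets $A_1,\dots,A_K$ are disjoint.
\end{enumerate}
We write $p_x=P_i(x)$ for $x\in A_i$. After $n$ draws from expert $i$, the missing mass $R_{i,n}$ is the total mass of the items of $A_i$ not yet drawn, and $U_{i,n}$ is the number of items of $A_i$ drawn exactly once.

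A policy $\pi$ may be randomized and may depend on the horizon. In $t$ rounds it makes $n_{i,t}$ requests to expert $i$ and finds $F^\pi(t)$ distinct items of $A$. The closed-loop oracle always requests an expert of largest missing mass, and finds $F^*(t)$ items. The regret on the instance $P=(P_1,\dots,P_K)$ is
\[\Reg^\pi_P(t)=\E F^*(t)-\E F^\pi(t).\]

The mean missing mass of a Poisson sample of mean size $u$, and its rate of decay, are
\[r_i(u)=\sum_{x\in A_i}p_xe^{-up_x},\qquad \beta_i(u)=-\frac{u\,r_i'(u)}{r_i(u)}.\]
Our two theorems hold under the following heavy-tail assumption:
\begin{enumerate}
\item[(H)] for some $c\in(0,1)$, all $i$ and all large $u$, we have $c\le\beta_i(u)\le1/c$ and $u\,r_i(u)\ge u^c$.
\end{enumerate}
We check in Section~\ref{sec:zipf} that (H) covers Zipf experts:
\begin{enumerate}
\item[(Z)] $\nu_i(u)=|\{x\in A_i:p_x\ge1/u\}|$ is regularly varying at infinity with index $\alpha_i$, where $1>\alpha_1\ge\dots\ge\alpha_K>0$.
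\end{enumerate}
For example, (Z) holds if the $j$-th item of $A_i$ has mass proportional to $j^{-1/\alpha_i}$.

Under (H) each $r_i$ decreases strictly to $0$. Hence, for large $t$, there are unique positive numbers $\lambda,b_1,\dots,b_K$, depending on $t$, such that
\begin{equation}\label{eq:level}
r_1(b_1)=\dots=r_K(b_K)=\lambda,\qquad b_1+\dots+b_K=t.
\end{equation}
Set $s_i=-r_i'(b_i)$ and $w_i=s_i^{-1}/\sum_js_j^{-1}$, and define the bounded function
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\frac12\sum_{i=1}^K(1-w_i)\left(1+\frac1{\beta_i(b_i)}\right).
\end{equation}

Asymptotic notation refers to $t\to\infty$ with $P$ fixed. We put $\ell=\log t$, and $\kappa$ denotes a positive constant that may decrease from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(t^{-k})$ for every $k$. We drop the index $i$ when only one expert is involved.

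\subsection{Contribution and Content of the Paper}
We show that $\Lambda(t)$ is the optimal regret, up to an additive $o(1)$. In Section~\ref{sec:algo} we prove that requesting the expert with the largest ratio $(U+1)/(n+1)$ gives regret $\Lambda(t)+o(1)$. Section~\ref{sec:lower} contains the main result, a matching lower bound. It applies even to a policy that is told the probability of every item up to a fixed, arbitrarily small relative error.

In Section~\ref{sec:zipf} we deduce that the optimal asymptotic regret for Zipf experts is
\begin{equation}\label{eq:star}
\Lambda^*=\sum_{i=2}^K\frac{2-\alpha_i}{2(1-\alpha_i)}.
\end{equation}
Thus the restoring property can keep the regret bounded, but cannot make it vanish. Each expert, except one with the heaviest tail, costs more than one item. We then show that Good-UCB does not benefit from the restoring property: its $\sqrt{t\log t}$ bound is attained, for all large $t$, on a single instance with $\Lambda^*=3/2$.

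Section~\ref{sec:general} shows that some tail assumption is necessary. Otherwise every policy has regret close to $\sqrt t$ infinitely often on some fixed instance. The appendix contains the proofs of three technical lemmas. We do not determine the optimal regret for light tails, such as geometric ones.

\section{The Add-one Good-Turing Algorithm}\label{sec:algo}
The estimator of \citet{Good53} for $R_{i,n}$ is $U_{i,n}/n$. We use the index
\[B_{i,n}=\frac{U_{i,n}+1}{n+1},\qquad n\ge0,\]
which exceeds that estimator by at most $1/n$. Adding one to the count is a familiar safeguard, see \citet{OS15}. The policy GT requests at round $t$ an expert maximizing $B_{i,n_{i,t-1}}$, with ties broken arbitrarily.

We first show that $R_{i,n}$ and $B_{i,n}$ follow parallel lines near $n=b_i$. This turns the regret of any policy into a squared estimation error, which we then evaluate for GT.

\subsection{Estimating the Missing Mass}
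Since $\beta=-d\log r/d\log u$, assumption (H) gives, for large $u\le u'$ and each fixed $k\ge1$,
\begin{equation}\label{eq:reg}
\Big(\frac u{u'}\Big)^{1/c}\le\frac{r(u')}{r(u)}\le\Big(\frac u{u'}\Big)^{c},\qquad
\sum_xp_x^{k+1}e^{-up_x}=O\Big(\frac{r(u/2)}{u^k}\Big)=O\Big(\frac{r(u)}{u^k}\Big).
\end{equation}
Some $b_j$ is at least $t/K$, so $\lambda=O(t^{-c})$ and every $b_i$ tends to infinity. Put $m=\lambda b$. Then $m\ge b^c\ge1$, so $b\ge1/\lambda$ and $m\ge\lambda^{-c}$. Therefore
\begin{equation}\label{eq:scales}
\lambda+\frac1m=O(t^{-\kappa}),\qquad s\asymp\frac\lambda b=\frac m{b^2}=\frac{\lambda^2}m .
\end{equation}

Concentration at a single sample size is well understood for heavy tails, see \citet{BBO17}. We also need to control increments. For a distribution $Q$, let $r_Q$ be the function $r$ computed from $Q$.

\begin{lemma}\label{lem:conc}
Assume (H) and fix an expert $i$. Suppose that its draws come from a distribution $Q$ with $P_i/2\le Q\le2P_i$. The following hold w.o.p., uniformly in $Q$.
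\begin{enumerate}
\item[(a)] For all $n\in[b/4,4b]$, both $R_n$ and $B_n$ equal $r_Q(n)+O(\ell\sqrt s)$.
\item[(b)] For all $k,n\in[b/4,4b]$ with $|k-n|\le\ell^3/\sqrt s$, both $R_k-R_n$ and $B_k-B_n$ equal $r_Q'(n)(k-n)+O(t^{-\kappa}\sqrt s)$.
\item[(c)] If $Q=P_i$, then $B_n\ge2^{c/2}\lambda$ for all $n\le b/2$.
\end{enumerate}
\end{lemma}

The next lemma is the risk computation of \citet{RTS17}, with a remainder small enough for our purpose. Both lemmas are proved in the appendix.

\begin{lemma}\label{lem:mse}
Assume (H) and let $n=\lfloor b\rfloor$. Then
\[\E(B_n-R_n)=o(\sqrt s),\qquad \E(B_n-R_n)^2=s\Big(1+\frac1{\beta(b)}+o(1)\Big).\]
\end{lemma}

\subsection{Comparison with the Closed-loop Oracle}
Let $G_i(u)=\int_0^uR_{i,\lfloor v\rfloor}\,dv$, a random concave function. By (i), the conditional probability of a discovery in a given round is the missing mass of the requested expert. Hence $\E F^\pi(t)=\E\sum_iG_i(n_{i,t})$. The oracle collects the $t$ largest values $R_{i,n}$, so it maximizes $\sum_iG_i(u_i)$ over all real $u_i\ge0$ with sum $t$. It is therefore an optimal policy, and
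\[\Reg_P^\pi(t)=\E\rho,\qquad \rho=\max_{u_1+\dots+u_K=t}\sum_iG_i(u_i)-\sum_iG_i(n_{i,t})\in[0,t].\]

We expand $\rho$ around a reference point. It consists of a level $\bar\lambda$, numbers $\bar b_i\in[b_i/2,2b_i]$ with sum $t$, and slopes $\bar s_i\asymp s_i$. Let $a$ be the unit vector proportional to $(\bar s_i^{-1/2})_i$, and let $\Pi$ be the orthogonal projection onto $a^\perp$. The normalized allocation $y$, defined by $y_i=(n_{i,t}-\bar b_i)\sqrt{\bar s_i}$, lies in $a^\perp$.

\begin{lemma}\label{lem:quad}
Suppose that, for all $i$ and uniformly in $|z|\le\ell^2$,
\begin{equation}\label{eq:line}
R_{i,\lfloor\bar b_i+z/\sqrt{\bar s_i}\rfloor}=\bar\lambda+\sqrt{\bar s_i}\,\big(Z_i-z+O(t^{-\kappa})\big),\qquad Z_i=O(\ell).
\end{equation}
If $\|y\|_\infty\le\ell^2$, then $\rho=\frac12\|y-\Pi Z\|^2+o(1)$. Otherwise $\rho\ge\frac12\|\Pi Z\|^2-o(1)$. The remainders depend only on $t$, $K$ and the constants in \eqref{eq:line}.
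\end{lemma}

\begin{proof}
For $z\in a^\perp$ corresponding to a nonnegative allocation, let
\[H(z)=\sum_i\big[G_i(\bar b_i+z_i/\sqrt{\bar s_i})-G_i(\bar b_i)\big],\]
so that $\rho=\max H-H(y)$. By \eqref{eq:scales}, $H$ is defined whenever $\|z\|_\infty\le\ell^2$. On this cube we integrate \eqref{eq:line}. The terms in $\bar\lambda$ cancel, and
\[H(z)=\langle Z,z\rangle-\tfrac12\|z\|^2+o(1)=\tfrac12\|\Pi Z\|^2-\tfrac12\|z-\Pi Z\|^2+o(1).\]
As $Z=O(\ell)$, the point $\Pi Z$ lies in the cube and $H<0$ on its boundary. Since $H$ is concave and $H(0)=0$, we also have $H<0$ outside the cube. Hence $\max H=\frac12\|\Pi Z\|^2+o(1)$, and both claims follow.
\end{proof}

\subsection{Asymptotic Analysis of the Algorithm}

\begin{theorem}\label{th:upper}
Under (i) and (H), $\Reg^{GT}_P(t)=\Lambda(t)+o(1)$.
\end{theorem}

Informally, a request wrongly given to one expert costs only the difference between two nearly equal missing masses. Expert $i$ receives about $1/\sqrt{s_i}$ requests too many or too few, and each of them costs about $\sqrt{s_i}$.

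\begin{proof}
Take $(\lambda,b_i,s_i)$ as the reference point, so that $a_i^2=w_i$. Set
\[Z_i=\frac{R_{i,\lfloor b_i\rfloor}-\lambda}{\sqrt{s_i}},\qquad \hat Z_i=\frac{B_{i,\lfloor b_i\rfloor}-\lambda}{\sqrt{s_i}},\]
and work on the event of Lemma~\ref{lem:conc}. By (a) and (b), the expansion \eqref{eq:line} holds, and it also holds with $(B,\hat Z)$ in place of $(R,Z)$. Moreover,
\[B_{i,n}\ge\lambda+\tfrac12\ell^2\sqrt{s_i}\qquad\text{for all }n\le b_i-\ell^2/\sqrt{s_i}.\]
For $n\ge b_i/2$ this follows from (a) and the convexity of $r_i$. For smaller $n$ it follows from (c) and \eqref{eq:scales}.

Let $|\xi|\le\ell^2/4$. The level $\lambda+\xi a_i\sqrt{s_i}$ does not depend on $i$. Let $\tau_i(\xi)$ be the first $n$ at which $B_{i,n}$ is at or below this level. The estimates above give
\begin{equation}\label{eq:tau}
(\tau_i(\xi)-b_i)\sqrt{s_i}=\hat Z_i-\xi a_i+O(t^{-\kappa}).
\end{equation}
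GT never requests an expert whose index is at or below the level while another index is above it. Its vector of counts therefore passes through $(\tau_i(\xi))_i$.

With $\kappa$ as in \eqref{eq:tau}, take $\xi^\pm=\langle a,\hat Z\rangle\pm t^{-\kappa/2}$. Multiplying \eqref{eq:tau} by $a_i$ and summing shows that $\sum_i\tau_i(\xi^+)<t<\sum_i\tau_i(\xi^-)$. Counts do not decrease with time, so $\tau_i(\xi^+)\le n_{i,t}\le\tau_i(\xi^-)$ for all $i$. Thus $y=\Pi\hat Z+O(t^{-\kappa/2})$, and Lemma~\ref{lem:quad} gives
\[\rho=\tfrac12\|\Pi(\hat Z-Z)\|^2+o(1)\qquad\text{w.o.p.}\]
Both $\rho$ and $\|\hat Z-Z\|$ are always $O(t)$, so we may take expectations. The coordinates of $\hat Z-Z$ are independent and $\Pi_{ii}=1-w_i$. Lemma~\ref{lem:mse} now yields \eqref{eq:Lambda}.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
No positive lower bound can hold at a single instance, because the oracle for that instance is itself a policy. We therefore consider small perturbations. For a bounded function $v$ on $A$, extended by $0$ to $\X$, define the instance $P^v$ by
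\[P_i^v(x)=\frac{P_i(x)e^{v(x)}}{\sum_{x'}P_i(x')e^{v(x')}}.\]
Let $\mathcal V_\delta$ be the set of finitely supported $v$ with $\|v\|_\infty\le\delta$.

\begin{theorem}\label{th:lower}
Under (i) and (H), for every $\delta>0$,
\[\liminf_{t\to\infty}\Big[\inf_\pi\sup_{v\in\mathcal V_\delta}\Reg^\pi_{P^v}(t)-\Lambda(t)\Big]\ge0.\]
The policy may depend on $A$, $P$, $\delta$ and $t$.
\end{theorem}

The idea is to perturb the masses at random, so that the score of the resulting mixture is close to the error of the Good-Turing estimator. The Cauchy--Schwarz argument behind the van Trees inequality \citep{GL95} is then nearly tight. This is close in spirit to the information bounds of \citet{Zhang05} for estimating random sums in mixture models. See also \citet{MMBU26} for sharp constants in missing mass estimation near the uniform distribution. Those works concern estimation from a given sample, and we do not use their results.

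\subsection{A Least Favorable Perturbation}
Fix $\delta\in(0,1/4]$. Let $V$ be uniform on $[1-\delta,1+\delta]$. Given $V$, let $Y$ be Poisson with mean $zV$, where $z>0$. Write $\E_0$ for expectation under this law, and $\|\cdot\|_2$ for the associated norm. Put
\[\psi_z=\1\{Y=1\}-zV\1\{Y=0\},\qquad \bar\psi_z=\E_0[\psi_z\mid Y].\]
Then $\E_0[\psi_z\mid V]=0$, and $\|\bar\psi_z\|_2^2\le\max_{x\ge0}(x+x^2)e^{-x}\le1$. Since $\bar\psi_z=1$ on $\{Y=1\}$ and $\bar\psi_z\le-(1-\delta)z$ on $\{Y=0\}$, we also have
\begin{equation}\label{eq:psi}
\|\bar\psi_z\|_2^2\ge(1-\delta)^2(z+z^2)e^{-(1+\delta)z}.
\end{equation}
The next lemma, proved in the appendix, says that $\bar\psi_z$ is almost a score.

\begin{lemma}\label{lem:dense}
For every $\eta>0$ there are uniformly bounded functions $g_z$, for $z\in[\delta/2,2/\delta]$, such that $\E_0g_z(V)=0$ and the functions $h_z(Y)=\E_0[g_z(V)\mid Y]$ satisfy $\|h_z-\bar\psi_z\|_2<\eta$.
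\end{lemma}

\subsection{Proof of the Lower Bound}
\begin{proof}\textbf{of Theorem~\ref{th:lower}}
The sets $\mathcal V_\delta$ increase with $\delta$. It thus suffices to show, for every small $\delta$, that the lower limit with $\mathcal V_{2\delta}$ is at least $-C\delta^c$. Here and below, $C$ denotes a constant depending only on $P$, and $x\approx x'$ means that $|x/x'-1|\le C\delta$ for large $t$. Constants in $O(\cdot)$ may depend on $\delta$.

\medskip\noindent\emph{Step 1: the prior.}
For each expert let $D=\{x\in A_i:\delta\le bp_x\le1/\delta\}$. As $m=\sum_xbp_xe^{-bp_x}$, we have $|D|=O(m)$. We shall multiply the mass of each $x\in D$ by a factor $V_x\in[1-\delta,1+\delta]$, and we set $V_x=1$ off $D$.

Let $\bar r(u)$ be the mean of $\sum_{x\in A_i}p_xV_xe^{-up_xV_x}$ when the factors on $D$ are uniform. Comparing term by term,
\[(1-\delta)\,r((1+\delta)u)\le\bar r(u)\le(1+\delta)\,r((1-\delta)u).\]
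The same holds for $-\bar r'$ and $-r'$, with the prefactors squared. Define $\bar\lambda$ and $\bar b_i$ by \eqref{eq:level} with $\bar r_i$ in place of $r_i$, and let $\bar s_i=-\bar r_i'(\bar b_i)$. This is our reference point.

By \eqref{eq:reg}, $\bar r\approx r$ at large arguments. Since $\bar b_i\le b_i$ for some $i$ and $\bar b_j\ge b_j$ for some $j$, we get $\bar\lambda\approx\lambda$. The bound $\beta\ge c$ then gives $\bar b\approx b$. Finally $ur''(u)/|r'(u)|$ is bounded for large $u$, so $\bar s\approx s$, and hence $a_i^2\approx w_i$.

For each expert put
\[u=\bar b+2\ell^2/\sqrt{\bar s},\qquad z_x=up_x,\qquad L=\ell/\sqrt m .\]
Then $u\approx b$, and $z_x\in[\delta/2,2/\delta]$ for $x\in D$. Choose $\eta\in(0,1)$, independent of $t$, such that $3\eta|D|\le\delta m$ for large $t$. Let $g_x,h_x$ be the functions of Lemma~\ref{lem:dense} at $z=z_x$.

Draw $\theta$ from the density $\varphi\propto(L^2-\theta^2)^2$ on $[-L,L]$, whose Fisher information is $10/L^2$. Given $\theta$, draw the factors $V_x$, $x\in D$, independently, with density $1+\theta g_x$ relative to the uniform law. This is a probability density for large $t$, since $L\to0$. The expert's distribution is
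\[Q(x)=P_i(x)V_x/W,\qquad W=\sum_{x\in\X}P_i(x)V_x .\]
We do this independently for the $K$ experts. The resulting instance is $P^v$ for some $v\in\mathcal V_{2\delta}$. We always have $W=1+O(\lambda)$, so Lemma~\ref{lem:conc} applies to $Q$. From now on, $\E$ includes the prior. It is enough to bound $\E\rho$ from below, uniformly over policies.

\medskip\noindent\emph{Step 2: reduction to estimation.}
Consider the three sums
\[W,\qquad\sum_{x\in A_i}p_xV_xe^{-\bar bp_xV_x},\qquad \bar b\sum_{x\in A_i}(p_xV_x)^2e^{-\bar bp_xV_x}.\]
Given $\theta$, each has $O(m)$ independent random terms of size $O(1/b)$. Their means at $\theta=0$ are $1$, $\bar\lambda$ and $\bar b\bar s$, and $\theta$ shifts these means by $O(Lm/b)=O(\ell\sqrt s)$. By Hoeffding's inequality, w.o.p.\ the sums are within $O(\ell\sqrt s)$ of these three values. By \eqref{eq:reg}, dividing the masses by $W$ changes the last two sums by $O(\lambda|W-1|)$. Thus, w.o.p.,
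\[W=1+O(\ell\sqrt s),\qquad r_Q(\bar b)=\bar\lambda+O(\ell\sqrt s),\qquad -r_Q'(\bar b)=\bar s\,(1+O(t^{-\kappa})).\]
Lemma~\ref{lem:conc} now shows that \eqref{eq:line} holds w.o.p., even for $|z|\le3\ell^2$, with $Z=(R_{\lfloor\bar b\rfloor}-\bar\lambda)/\sqrt{\bar s}$.

Given $\theta$ and the factors, let $N$ be Poisson with mean $uW$, independent of the draws. Let $Y_x$ count the occurrences of $x$ among the expert's first $N$ draws. Given the factors, these counts are independent Poisson variables with means $uP_i(x)V_x$. Define
\[M=WR_N=\sum_{x\in A_i}p_xV_x\1\{Y_x=0\},\qquad \tilde Z=\frac{M-\bar\lambda}{\sqrt{\bar s}}+2\ell^2 .\]
W.o.p.\ we have $N=u+O(\ell\sqrt b+\ell b\sqrt s)$, so that $(N-\bar b)\sqrt{\bar s}=2\ell^2+O(\ell\sqrt\lambda)$. Also $(W-1)R_N=O(\lambda\ell\sqrt s)$. Hence \eqref{eq:line} gives $\tilde Z=Z+O(t^{-\kappa})$.

Let $\tilde y=y$ if $\|y\|_\infty\le\ell^2$ and $n_{i,t}\le N_i$ for all $i$, and let $\tilde y=0$ otherwise. W.o.p.\ the first condition implies the second. In both cases of Lemma~\ref{lem:quad} we then have
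\[\rho\ge\tfrac12\|\tilde y-\Pi\tilde Z\|^2-o(1).\]
Since $\rho\ge0$ and $\tilde y,\tilde Z=O(t)$ always, the inequality also holds in expectation.

The vector $\tilde y$ can be computed from the first $N_i$ draws of each expert and the policy's own randomness: run the policy on these draws, and return $0$ if it asks for more. Given this information, the $\tilde Z_i$ are independent. Given the counts $Y^{(i)}$ of expert $i$, the order of its draws is uniform and carries no information on the factors. Consequently
\begin{equation}\label{eq:bayes}
\E\rho\ge\frac12\sum_{i=1}^K(1-a_i^2)\,\E\Var\big(\tilde Z_i\mid Y^{(i)}\big)-o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the posterior variance.}
Fix an expert, and let $\psi_x=\1\{Y_x=1\}-z_xV_x\1\{Y_x=0\}$. Set
\[T=\sum_{x\in D}\psi_x,\qquad \Psi=\frac{\varphi'(\theta)}{\varphi(\theta)}+\sum_{x\in D}\frac{h_x(Y_x)}{1+\theta h_x(Y_x)} .\]
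The sum $T+uM$ is a function of $Y$, so $\Var(\tilde Z\mid Y)=\Var(T\mid Y)/(u^2\bar s)$.

Given $\theta$, a count $Y_x$ with $x\in D$ has density $1+\theta h_x$ relative to its law at $\theta=0$. The counts off $D$ are independent of $\theta$, of the factors and of the counts on $D$. Thus $\Psi$ is the derivative in $\theta$ of the log posterior density of $\theta$. As $\varphi(\pm L)=0$, we have $\E[\Psi\mid Y]=0$. The Cauchy--Schwarz inequality gives
\[\E\Var(T\mid Y)\ge\frac{(\E[T\Psi])^2}{\E\Psi^2}.\]

Given $\theta$, the pairs $(V_x,Y_x)$ are independent, and the terms indexed by $x$ in $T$ and in $\Psi$ are bounded and centered. The law of each pair has density $1+O(L)$ relative to its law at $\theta=0$. It follows that
\[\E[T\Psi]=\sum_{x\in D}\E_0[\bar\psi_{z_x}h_x]+O(Lm),\qquad
\E\Psi^2=\frac{10\,m}{\ell^2}+\sum_{x\in D}\|h_x\|_2^2+O(Lm).\]
By the choice of $\eta$, both are within $2\delta m$ of $J=\sum_{x\in D}\|\bar\psi_{z_x}\|_2^2$ for large $t$. Hence
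\[\E\Var(T\mid Y)\ge J-6\delta m.\]

We bound $J$ by \eqref{eq:psi}. Summing over all of $A_i$ would give
\[\sum_{x\in A_i}(z_x+z_x^2)e^{-(1+\delta)z_x}=u\,r((1+\delta)u)-u^2r'((1+\delta)u)\approx b\lambda+b^2s .\]
By \eqref{eq:reg}, the items with $bp_x<\delta$ contribute at most $2eu\,r(b/\delta)\le C\delta^cm$ to this sum. Those with $bp_x>1/\delta$ contribute at most $4\delta u^3r''(u)\le C\delta m$. Therefore
\[\E\Var(\tilde Z\mid Y)\ge\frac{b\lambda+b^2s-C\delta^cm}{u^2\bar s}\ge1+\frac1{\beta(b)}-C\delta^c .\]
Inserting this into \eqref{eq:bayes} gives $\E\rho\ge\Lambda(t)-C\delta^c-o(1)$, as required.
\end{proof}

\section{Zipf Experts}\label{sec:zipf}
We use a classical result of \citet{Karlin67}, see also \citet{GHP07}. If $\nu$ is regularly varying with index $\alpha\in(0,1)$, then for each $k\ge1$,
\begin{equation}\label{eq:karlin}
\sum_x(up_x)^ke^{-up_x}\sim\alpha\,\Gamma(k-\alpha)\,\nu(u)\qquad\text{as }u\to\infty.
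\end{equation}
Under (Z), therefore, $r_i$ is regularly varying with index $\alpha_i-1$, and $\beta_i(u)\to1-\alpha_i$. In particular (H) holds.

\subsection{The Optimal Constant}
Let $c_0(A)$ be the Banach space of functions on $A$ that tend to $0$, with the supremum norm. For $v\in c_0(A)$, the ratio $P_i^v(x)/P_i(x)$ converges to a positive constant along $A_i$. So if $P$ satisfies (Z), then $P^v$ satisfies it with the same indices.

\begin{corollary}\label{cor:zipf}
Assume (i) and (Z), and let $\Lambda^*$ be given by \eqref{eq:star}. Then
\[\lim_{t\to\infty}\Reg_P^{GT}(t)=\Lambda^*.\]
Moreover, for every policy $\pi$ there is a dense $G_\delta$ set of $v\in c_0(A)$ for which
\[\limsup_{t\to\infty}\Reg^\pi_{P^v}(t)\ge\Lambda^*.\]
\end{corollary}

In contrast with Theorem~\ref{th:lower}, the hard instance here does not depend on the horizon.

\begin{proof}
We have $b_i=\lambda^{-1/(1-\alpha_i)+o(1)}$ and $1/s_i\asymp b_i/\lambda$, so $w_i\to0$ whenever $\alpha_i<\alpha_1$. Thus $\sum_iw_i(1+1/\beta_i(b_i))\to1+1/(1-\alpha_1)$, and $\Lambda(t)\to\Lambda^*$. Theorem~\ref{th:upper} gives the first claim.

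By coupling, $\E F^\pi(t)$ changes by at most $t^2\max_i\mathrm{TV}(P_i,P_i')$ when $P$ is replaced by $P'$. The same holds for $\E F^*(t)=\max_\pi\E F^\pi(t)$. Hence the sets
\[\Omega_k=\{v\in c_0(A):\Reg^\pi_{P^v}(t)>\Lambda^*-1/k\text{ for some }t\ge k\}\]
are open. They are dense by Theorem~\ref{th:lower} applied at each $P^v$, since $(P^v)^{v'}=P^{v+v'}$. By Baire's theorem their intersection is dense.
\end{proof}

\subsection{Behavior of Good-UCB}
After one request to each expert, Good-UCB maximizes at round $\tau$ the index $U_{i,n}/n+C\sqrt{\log(4\tau)/n}$, where $n=n_{i,\tau-1}$. Its bonus does not scale with the missing mass, and this creates a lasting bias toward equal counts.

\begin{proposition}\label{prop:ucb}
Let $K=2$ and assume (i) and (Z). Suppose that the interesting masses of expert $2$ are those of expert $1$ divided by two. Then for every $C>0$ there is $c'>0$ such that, for all large $t$,
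\[\Reg_P^{UCB}(t)\ge c'\min\Big\{\nu_1(t),\ \frac{t\log t}{\nu_1(t)}\Big\}.\]
\end{proposition}

The regret thus grows polynomially for every index $\alpha\in(0,1)$. If the $j$-th mass is proportional to $\log(j+1)/j^2$, then $\alpha=1/2$ and $\nu_1(t)\asymp\sqrt{t\log t}$. On this instance, Theorem~1 of \citet{BEG13} is sharp up to a constant factor for all large $t$, while the regret of GT tends to $3/2$.

\begin{proof}
Here $r_2(u)=r_1(u/2)/2\sim2^{-\alpha}r_1(u)$, so $b_1/b_2\to2^{\alpha/(1-\alpha)}>1$. Thus $b_i\asymp t$ and $s_i\asymp\lambda/t$, and $\lambda\asymp\nu_1(t)/t$ by \eqref{eq:karlin}. For a small constant $\varepsilon>0$, put
\[\gamma=\varepsilon\min\{\lambda,\sqrt{\ell/t}\},\qquad d=\gamma t/\lambda\le\varepsilon t .\]
By \eqref{eq:scales}, $\ell\sqrt{s_i}=o(\gamma)$ and $d\to\infty$. We work on the event of Lemma~\ref{lem:conc}.

We claim that $n_{1,t}\le k_1$, where $k_1=\lceil b_1-d\rceil$. Otherwise, at some round $\tau\in[t/2,t]$, expert $1$ is requested with count $k_1$ while expert $2$ has a count $k_2\le b_2+d$. Parts (a) and (c) of Lemma~\ref{lem:conc} give
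\[\frac{U_{1,k_1}}{k_1}-\frac{U_{2,k_2}}{k_2}\le c_1\gamma+\frac1{k_2}.\]
As $k_2/k_1$ is bounded away from $1$, the bonus of expert $2$ exceeds that of expert $1$ by at least $c_2\sqrt{\ell/k_2}$. The constants $c_1,c_2>0$ do not depend on $\varepsilon$. For small $\varepsilon$ and large $t$, expert $2$ therefore has the larger index, a contradiction.

Now consider the concave function $\chi(z)=G_1(b_1-z)+G_2(b_2+z)$. By Lemma~\ref{lem:conc}(a), its derivative on $[0,d]$ is at most $-c_3\lambda z/t+o(\gamma)$. Hence $\chi(0)-\chi(d/2)\ge c_4\gamma d$, with $c_3,c_4>0$. By concavity the same bound holds at $z=b_1-n_{1,t}\ge d/2$. So w.o.p.\ $\rho\ge c_4\gamma d=c_4\varepsilon^2\min\{\lambda t,\ell/\lambda\}$.
\end{proof}

\section{Experts with Arbitrary Tails}\label{sec:general}
In a Bernoulli bandit, logarithmic regret is achievable on every fixed instance. A single discovery instance, however, can contain a new hard bandit problem at each of infinitely many scales. This leads to a slow-rate statement of the kind proved for classification by \citet{Devroye82}.

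\begin{proposition}
For every policy $\pi$ and every positive sequence $\omega_t\to0$, there is an instance $P$ with two experts, satisfying (i), such that $\Reg_P^\pi(t)>\omega_t\sqrt t$ for infinitely many $t$.
\end{proposition}

\begin{proof}
Let $A=\{1,2\}\times\mathbb N$. Consider all instances in which $P_i$ is supported on $\{i\}\times\mathbb N$ together with one uninteresting item. They form a complete metric space under total variation. As in Corollary~\ref{cor:zipf}, it suffices to show that, for all large $t$, a given nonempty open set contains an instance with regret above $\omega_t\sqrt t$.

Choose in this set an instance with a finite number $M$ of interesting items, in which both experts give positive mass to the uninteresting item. Fix a small $\gamma>0$ such that these two masses are at least $4\gamma$, and let $\Delta=\sqrt{\gamma/(20t)}$. In each expert, move some mass from the uninteresting item uniformly onto $t^2$ unused items. Move $\gamma+\Delta$ in one expert and $\gamma-\Delta$ in the other. The choice of the better expert gives two instances, and both lie in the open set if $\gamma$ is small and $t$ is large.

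Always requesting the better expert finds at least $t(\gamma+\Delta)-1$ items on average. The policy $\pi$ finds at most $M+t(\gamma+\Delta)-2\Delta\,\E n^-$, where $n^-$ counts its requests to the worse expert. Between the two instances, the Kullback--Leibler divergence of one draw is at most the $\chi^2$ divergence, which is at most $10\Delta^2/\gamma=1/(2t)$. By the chain rule and Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. So $\E n^-\ge t/4$ in one of the instances, and there the regret is at least $\sqrt{\gamma t/80}-M-1$.
\end{proof}

\appendix
\section{Proofs of Technical Lemmas}

\begin{proof}\textbf{of Lemma~\ref{lem:conc}}
By \eqref{eq:reg} and $P_i/2\le Q\le2P_i$, on $[b/4,4b]$ we have $r_Q=O(\lambda)$, $r_Q'=O(s)$ and $r_Q''=O(s/b)$.

By a union bound it suffices to treat one pair $n\le k\le4b$. Let the draws arrive as a Poisson process of rate one, and evaluate $U$ and $R$ at the times $n$ and $k$. We recover the original model by conditioning on exactly $n$ and $k$ arrivals by these times. This event has probability at least of order $1/t$, so it suffices to prove the bounds w.o.p.\ in the Poisson model, where different items are independent.

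We use Bernstein's inequality in the following form. A sum of independent terms bounded by $h$, with variance at most $\sigma^2$, is within $\ell\sigma+\ell^2h$ of its mean with probability at least $1-2e^{-\ell^2/4}$.

Consider first $R$, with $n\ge b/4$. At most $b$ items have $Q(x)>\ell^2/b$, and each is unseen at time $n$ with probability at most $e^{-\ell^2/4}$. They can be ignored, both in $R$ and in its mean. The other terms are bounded by $h=\ell^2/b=O(\ell^2\sqrt{s/m})$. The variance of $R_n$ is at most $|r_Q'(n)|=O(s)$, which gives (a). If $k-n\le\ell^3/\sqrt s$, the variance of $R_k-R_n$ is at most $r_Q'(k)-r_Q'(n)=O(s\ell^3/\sqrt m)$. Its mean is
\[r_Q(k)-r_Q(n)=r_Q'(n)(k-n)+O(\ell^6/b).\]
With \eqref{eq:scales}, this gives (b).

Next let $E_n=U_n-nr_Q(n)$, which is centered in the Poisson model. Then w.o.p.
\begin{equation}\label{eq:E}
|E_n|\le\ell\sqrt{nr_Q(n)}+\ell^2,\qquad\text{and}\qquad B_n=r_Q(n)+\frac{E_n+1-r_Q(n)}{n+1}.
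\end{equation}
This gives (a) for $B$. An item contributes to $U_k-U_n$ only if its first or second arrival falls in $(n,k]$. The variance of $E_k-E_n$ is therefore at most
\[\int_n^k\big(r_Q(u)-ur_Q'(u)\big)\,du=O(\ell^3\sqrt m).\]
So w.o.p.\ $E_k-E_n=O(\ell^3m^{1/4})$. The fraction in \eqref{eq:E} then changes between $n$ and $k$ by
\[O\Big(\frac{\ell^3m^{1/4}}b+\frac{\ell\sqrt m\,(k-n)}{b^2}\Big)=O(t^{-\kappa}\sqrt s),\]
which gives (b) for $B$.

For (c), if $n<1/(3\lambda)$ then $B_n\ge1/(n+1)\ge2\lambda$. If $1/(3\lambda)\le n\le b/2$, then $nr(n)\ge n^c\ge t^\kappa$. In this case \eqref{eq:E} and \eqref{eq:reg} give $B_n=(1+o(1))r(n)\ge(2^c-o(1))\lambda$.
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lem:mse}}
Since $1/n=o(\sqrt s)$, we may replace $B_n$ by $U_n/n$. Write $U_n/n-R_n=\sum_{x\in A_i}\zeta_x$, where $\zeta_x$ is $1/n$ if $x$ is drawn once, $-p_x$ if it is not drawn, and $0$ otherwise. For $x\ne x'$ and $q=p_x+p_{x'}$, direct computation gives
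\begin{align*}
\E\zeta_x&=p_x^2(1-p_x)^{n-1},\\
\E\zeta_x^2&=\frac{p_x(1-p_x)^{n-1}}n+p_x^2(1-p_x)^n,\\
\E\zeta_x\zeta_{x'}&=p_xp_{x'}(1-q)^{n-2}\Big(q^2-\frac1n\Big).
\end{align*}
The means sum to $O(s)$. Using $0\le e^{-kp}-(1-p)^k\le kp^2e^{-kp}$ and \eqref{eq:reg}, the diagonal terms sum to $\lambda/b+s+o(s)$. The sum of the cross terms is at most
\[4r(n-2)r''(n-2)+\frac{r(n-2)^2}n=O(\lambda s)\]
in absolute value. It remains to note that $\lambda/b=s/\beta(b)$.
\end{proof}

\begin{proof}\textbf{of Lemma~\ref{lem:dense}}
Fix $z$. Suppose that $f(Y)\in L^2$ is orthogonal to $\E_0[g(V)\mid Y]$ for every bounded $g$. Then $\E_0[f(Y)\mid V]=0$. So the power series $\sum_kf(k)(zv)^k/k!$ converges absolutely and vanishes for almost every $v\in[1-\delta,1+\delta]$, which forces $f=0$.

The functions $\E_0[g(V)\mid Y]$ are thus dense among the square-integrable functions of $Y$, and one of them is at distance less than $\eta$ from $\bar\psi_z$. Centering $g$ does not increase this distance, because $\bar\psi_z$ is centered. For fixed $g$, the distance is continuous in $z$ by dominated convergence. By compactness, finitely many functions $g$ suffice for all $z\in[\delta/2,2/\delta]$.
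\end{proof}

\end{document}
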